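# The Redundancy Exponent of the Context Dependence Multilevel Pattern Matching Code on Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract** The context dependence multilevel pattern matching (CDMPM) code is known to have worst case redundancy $O(1/\log n)$. In this paper we determine how much it loses on a fixed stationary, irreducible, aperiodic Markov source of positive entropy. The code has branching number $r$ and is run to a depth $I$ with $r^I/\log n\to\infty$. For $r=2$ the average redundancy has order $1/\log n$. For $r\ge3$ it alternates forever between order $1/\log n$ and negative powers of $n$. We find its exponent at all lengths: it is a periodic function of $\log\log n$, given by the Rényi entropies of the source. We also show that the known worst case bound has the right order. Finally, a change of the escape probabilities and a choice between two block grids give redundancy $O(n^{-\delta})$ at all lengths on every such source, with $\delta>0$ depending on the source, and preserve the worst case bound.

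**Key words** lossless data compression, MPM grammar transform, context, average redundancy

A multilevel pattern matching (MPM) code cuts the data into blocks of lengths $r^I,\dots,r,1$. At each level it replaces repeated blocks by labels and passes the other blocks to the next level.

In paper [1], Kieffer, Yang, Nelson and Cosman introduced this code and bounded its worst case redundancy by $O(1/\log n)$. In paper [2], the same order was obtained with side information. Context models were added to grammar-based codes in [3] and to MPM coding of images in [4]. In paper [5], Kim and Kim defined the CDMPM code, which matches blocks only within a common context, and again proved the bound $O(1/\log n)$.

The bounds of [1] and [5] do not show whether the context gains anything. The order $1/\log n$ is also the true average redundancy of the Lempel–Ziv 1978 code on memoryless sources [6]. Mixture codes attain $O((\log n)/n)$ on Markov sources [7], but we know of no bound $o(1/\log n)$ on such sources for a code of MPM type at the depths considered here.

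In this paper, we ask what the context gains. Let $h>0$ be the entropy rate. A block whose context has never occurred is passed down at no cost. A new block in a familiar context that has had only new blocks costs one wasted bit. The second situation is typical for block lengths between $(\log n)/2h$ and $(\log n)/h$. Powers of 2 cannot avoid this interval, but powers of $r\ge3$ can.

Theorem 1 turns this observation into a first order formula for irreducible aperiodic finite-state sources, valid away from the transition lengths. Its corollary shows that the order in [5] is sharp. Theorem 2 gives the exact exponent for Markov sources, including the transition lengths. For example, on fair coin tosses the unmodified code with $r=4$ has redundancy $n^{-1/3+o(1)}$ at some lengths and of order $1/\log n$ at others. Theorem 3 removes the bad lengths by modifying the code.

## 1. The CDMPM grammar transform

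Let $A$ be a finite alphabet with $|A|\ge2$, let $r\ge2$ be a fixed integer, and let $x^n\in A^n$. Logarithms are to base 2. Throughout the paper the depth $I=I(n)$ satisfies
$$r^I\le n,\qquad r^I/\log n\to\infty .$$
One example is the full depth $I=\lfloor\log_r n\rfloor$.

A *block of level $i$* is a word of length $r^i$. Let $U^{(i)}$ be the sequence of the first $N_i=\lfloor n/r^i\rfloor$ consecutive blocks of level $i$ in $x^n$.

Let $S=S_1\cdots S_N$ be any sequence of blocks of level $i$, and let $S_0$ be a word of length $r^i$ fixed in advance. The *context* of position $t$ is $S_{t-1}$. (Step 3 of [5] prints the index of the current block here, which the decoder cannot know. We read it as the preceding block, in agreement with the fixed initial context and the order of encoding in [5].)

Position $t$ is *new* if the pair $(S_{t-1},S_t)$ has not occurred at an earlier position, and *old* otherwise. It is *free* if its context has not been the context of an earlier position. Every free position is new.

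The transform constructs sequences $S^{(I)},\dots,S^{(0)}$ as follows.

**Step 1** Put $S^{(I)}=U^{(I)}$.

**Step 2** For $i=I,\dots,1$, split each block at a new position of $S^{(i)}$ into $r$ blocks, keeping their order. Append the fewer than $r$ blocks of $U^{(i-1)}$ that lie beyond letter $r^iN_i$. The result is $S^{(i-1)}$.

**Step 3** At each level $i\ge1$, represent a new position by the escape symbol $s$. Represent an old position by the label of its block among the blocks already seen in its context. At level 0, keep the letters.

## 2. The arithmetic encoder

Positions are encoded from left to right in $x^n$, and each new position is followed at once by its descendants. Thus the decoder, which knows $n$, always knows the current context.

Suppose that this context has been used $\nu$ times before at the current level, with $d$ distinct blocks, and that the current block $v$ has occurred $\nu_v$ times in it. At a level $i\ge1$, a free position is not encoded. For the other positions the counters of [5] give the probability
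$$\frac{\nu_v}{\nu+d}\ \text{ to an old position},\qquad \frac{d}{\nu+d}\ \text{ to the symbol } s. \tag{1}$$
This is the rule known as method C in PPM coding [8]. At level 0 the probability is $(\nu_v+1)/(\nu+|A|)$.

Let $b(S)$ be minus the logarithm of the product of the probabilities used for $S$. The code length is
$$B^{(I)}=\sum_{i=0}^I b(S^{(i)}).$$
We omit the at most two bits added by arithmetic coding, since they affect none of the results. We write $B^{(j)}$ for the code length of the same $x^n$ when the top level is $j$ in place of $I$. Each $B^{(j)}$ satisfies Kraft's inequality and is $O(n\log n)$.

Below, $c,C,\delta$ are positive constants that may change from line to line. They may depend on $r$, $A$, the source and other fixed parameters. The length $n$ is assumed large.

## 3. Code length related to the repetitions of blocks

**Definition 1** For a block sequence $S$, let $f$, $e$ and $K$ be the numbers of new, old and non-free positions. Let $n_{uv}$ count the positions with context $u$ and block $v$, and put
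$$n_u=\sum_v n_{uv},\qquad H(S)=\sum_{u,v}n_{uv}\log\frac{n_u}{n_{uv}}.$$
For the unpruned sequence $S=U^{(j)}$, write $f_j,e_j,K_j$.

**Lemma 1** Consider sequences of at most $n$ blocks of a level $i\ge1$.

(a) $b(S)\le H(S)+Cf\log n$.

(b) $|b(S)-K|\le Ce\log n$.

(c) Inserting or deleting one block changes $b(S)$ by at most $C\log n$, and this also holds at level 0. It changes the subsequence of blocks at new positions by at most six insertions and deletions.

**Proof** Fix a context $u$. Let $d_\nu$ be the number of distinct blocks among its first $\nu$ uses, and put $d=d_{n_u}$. By (1), its contribution to $b(S)$ is
$$b_u=\sum_{\nu=1}^{n_u-1}\log(\nu+d_\nu)-\log (d-1)!-\sum_{v:\,n_{uv}>0}\log(n_{uv}-1)!. \tag{2}$$

(a) The first sum is at most $\log(n_u-1)!+Cd\log n$. Also
$$\log\frac{(n_u-1)!}{\prod_v(n_{uv}-1)!}\le\log\frac{n_u!}{\prod_v n_{uv}!}+d\log n\le\sum_v n_{uv}\log\frac{n_u}{n_{uv}}+d\log n .$$
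Now sum over $u$. The numbers $d$ add up to $f$.

(b) The context $u$ has $e_u=n_u-d$ old positions, each costing between $0$ and $\log 2n$. It has $d-1$ encoded escapes. At the $q$th of these, $d_\nu=q$ and $q\le\nu\le q+e_u$. This escape therefore costs between $1$ and $1+\log(1+e_u/2q)$. Summing over $q$ gives $|b_u-(n_u-1)|\le Ce_u\log n$. The numbers $n_u-1$ add up to $K$.

(c) Inserting a block deletes at most one (context, block) pair and inserts at most two. Formula (2) and the notion of a new position make sense for any sequence of pairs. So consider the insertion of one pair.

Only one context is affected. Each $d_\nu$ changes by at most 1, and the first sum in (2) gains at most one term. That sum changes by at most $\sum_{\nu\le n}\log(1+1/\nu)+\log 2n$. The factorial terms change by $O(\log n)$.

The inserted pair may be new, and the former first occurrence of the same pair may become old. No other position changes its status. This gives at most two edits per pair, and six in all.

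At level 0 we have $b_u=\log\frac{(n_u+|A|-1)!}{(|A|-1)!\prod_v n_{uv}!}$, which also changes by $O(\log n)$. Deletions follow by symmetry. □

**Lemma 2** For $j\ge1$ with $r^j\le n$,
$$B^{(j)}\le H(U^{(j)})+Cr^jf_j\log n, \tag{3}$$
$$|B^{(j)}-B^{(j-1)}-K_j|\le Cr^{4j}e_j\log n. \tag{4}$$

**Proof** Below the top level $j$ there are at most $2r^j(f_j+1)$ positions, each costing $O(\log n)$. Since $f_j\ge1$, Lemma 1(a) gives (3).

For (4), Lemma 1(b) compares $b(U^{(j)})$ with $K_j$. The next sequence in the transform is obtained from $U^{(j-1)}$ by $re_j$ deletions. By Lemma 1(c) and induction, the sequences at level $j-1-q$ in the two codes differ by at most $re_j(6r)^q$ insertions and deletions. We perform the deletions first, so that all intermediate lengths are at most $n$. Each edit changes the cost of its level by $O(\log n)$. Sum over $0\le q<j$ and use $6r\le r^4$. □

## 4. Repetitions in finite-state sources

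**Definition 2** A *finite-state source* $X_1,X_2,\dots$ is given by probabilities $P(a,z\mid z')$ of emitting $a$ and moving from state $z'$ to state $z$ in a finite set $Z$. We always assume that the state chain is irreducible, aperiodic and stationary, and that the entropy rate $h$ is positive.

A *Markov source* is the special case in which the state consists of the last $k$ letters, for some $k$. Words of probability zero are left out of the state set and of all sums.

Put $h_\ell=H(X_{\ell+1}\mid X_1,\dots,X_\ell)$. Then $h_\ell\to h$, and for a Markov source $h_\ell=h$ for large $\ell$. The next lemma collects standard facts.

**Lemma 3** For a finite-state source the following hold.

(a) Let the event $\mathcal A$ depend on the letters up to time $t$, and the event $\mathcal B$ on the letters after time $t+g$, where $g\ge0$. There are $\kappa\ge1$ and $\eta_g\to0$, depending only on the source, such that
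$$(1-\eta_g)P(\mathcal A)P(\mathcal B)\le P(\mathcal A\cap\mathcal B)\le\min\{\kappa,1+\eta_g\}P(\mathcal A)P(\mathcal B).$$

(b) $\max_{w\in A^\ell}P(w)\le C2^{-c\ell}$.

(c) For each $\varepsilon>0$, $P\{|\log P(X_1\cdots X_\ell)+\ell h|>\varepsilon\ell\}\le C2^{-c\ell}$.

**Proof** (a) Divide the law of the state at time $t+g$, given $\mathcal A$, by the stationary law. This ratio is bounded, and it tends to 1 uniformly as $g\to\infty$.

(b) Choose $g$ with $(1+\eta_g)\max_{a\in A}P(a)<1$, and apply (a) to letters at distance $g+1$.

(c) Cut $w$ into pieces of a fixed length $g$ and a shorter last piece. Let $Q(w)$ be the product of their probabilities. By (a), $P(w)\le\kappa^{\ell/g}Q(w)$. The words with $P(w)<2^{-\varepsilon\ell/2}Q(w)$ have total probability at most $2^{-\varepsilon\ell/2}$.

Up to a bounded term, $-\log Q$ is an additive functional of the finite irreducible chain of pairs (piece, final state). Hence $-\ell^{-1}\log Q$ concentrates exponentially at $H(X_1,\dots,X_g)/g$. Take $g$ large. □

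For $w\in A^\ell$ put $\mu(w)=nP(w)/\ell$, and define
$$W_{a,b}(\ell)=\sum_{w\in A^\ell}\min\{\mu(w)^a,\mu(w)^b\},\qquad D=W_{0,1},\quad F=W_{1,2},\quad G=W_{0,2}.$$
The sum $D$ measures distinct blocks and $F$ measures repeated blocks. Sums of this kind, and their exponents, are familiar from the profiles of tries [9]. The identity
$$F(\ell)=\frac n\ell\,\mathbb E\min\{1,\mu(X_1\cdots X_\ell)\}$$
shows that $F$ is nonincreasing and at most $n$.

Write $\ell\asymp\log n$ if $\ell/\log n$ stays between two positive constants. For such $\ell$ and fixed $\varepsilon>0$, separating typical from atypical words by Lemma 3(c) gives
$$D(\ell)\le n^{1-\delta}\ \text{ if }\ell h\le(1-\varepsilon)\log n,\qquad F(\ell)\le n^{1-\delta}\ \text{ if }\ell h\ge(1+\varepsilon)\log n. \tag{5}$$

Moreover $\eta_\ell\le1/2$. So if $q$ windows of length $|w|$ are separated by gaps of at least $\ell$ letters, successive conditioning gives
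$$P\{\text{some window equals }w\}\ge1-(1-P(w)/2)^q\ge\tfrac14\min\{1,qP(w)\}. \tag{6}$$

**Lemma 4** For a finite-state source and $\ell=r^j\asymp\log n$:

(a) $\mathbb Ef_j\le1+2D(2\ell)$ and $\mathbb E(N_j-K_j)\le1+D(\ell)$.

(b) $cF(\ell)\le\mathbb EK_j\le1+CF(\ell)$.

(c) $\mathbb Ee_j\le C\big(1+F(2\ell)+2^{-c\ell}F(\ell)\big)$.

**Proof** Write $U^{(j)}=U_1\cdots U_N$. In each upper bound the fixed word $U_0$ accounts for at most one position.

(a) The two quantities count distinct pairs and distinct contexts. A given word $w$ occurs in either role with probability at most $\min\{1,NP(w)\}$.

(b) The number $K_j$ counts the $t$ in $[1,N-1]$ for which $U_t$ equals one of $U_0,\dots,U_{t-1}$. By Lemma 3(a),
$$P\{U_t=u,\ u\in\{U_1,\dots,U_{t-1}\}\}\le P(u)\min\{1,\kappa NP(u)\}.$$
For $t\ge N/2$, apply (6) to $U_{t-2},U_{t-4},\dots$ and then Lemma 3(a) to $U_t$. This bounds the same probability below by $cP(u)\min\{1,NP(u)\}$. Sum over $t$ and $u$.

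(c) As in (b), the positions whose pair equals an earlier disjoint pair contribute at most $CF(2\ell)$. An overlapping match requires $U_{t-2}=U_{t-1}=U_t$. Since $P(u)\le\min\{1,\mu(u)\}$, these positions contribute at most
$$\kappa^2N\sum_uP(u)^3\le\kappa^2F(\ell)\max_uP(u).$$
Now use Lemma 3(b). □

For a Markov source define
$$\psi(\sigma)=\frac1h\lim_{\ell\to\infty}\frac1\ell\log\sum_{w\in A^\ell}P(w)^\sigma,\qquad \varphi_{a,b}(y)=\min_{a\le\sigma\le b}\{\sigma+y\psi(\sigma)\}.$$
Thus $h\psi(\sigma)/(1-\sigma)$ is the Rényi entropy rate of order $\sigma$. Equivalently, $2^{h\psi(\sigma)}$ is the Perron eigenvalue of the matrix obtained by raising the positive transition probabilities to the power $\sigma$.

The function $\psi$ is convex and analytic on $\mathbb R$, with $\psi(1)=0$ and $\psi'(1)=-1$. Hence $\psi(\sigma)\ge1-\sigma$. By Lemma 3(b), $\psi(\sigma)<0$ for $\sigma>1$.

**Lemma 5** For a Markov source and fixed $a<b$, if $\ell h/\log n\to y\in(0,\infty)$, then $W_{a,b}(\ell)=n^{\varphi_{a,b}(y)+o(1)}$.

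**Proof** Put $g(\sigma)=\sigma+y\psi(\sigma)$. For every real $\sigma$ we have $\sum_w\mu(w)^\sigma=n^{g(\sigma)+o(1)}$. Let $\sigma$ minimize $g$ on $[a,b]$. The upper bound follows from $\min\{\mu^a,\mu^b\}\le\mu^\sigma$.

Give $w$ a probability proportional to $\mu(w)^\sigma$. Since $g$ is differentiable, Chernoff's bound shows that $\log\mu(w)/\log n\to g'(\sigma)$ in this probability. On a set of probability tending to 1 we therefore have one of the following.

- If $g'(\sigma)=0$, then $\mu(w)=n^{o(1)}$.
- If $g'(\sigma)>0$, then $\sigma=a$ and $\mu(w)>1$.
- If $g'(\sigma)<0$, then $\sigma=b$ and $\mu(w)<1$.

In each case $\min\{\mu^a,\mu^b\}\ge n^{-o(1)}\mu^\sigma$ on that set. This gives the lower bound. □

## 5. Average redundancy of the CDMPM code

**Definition 3** Put $\Delta_j=\mathbb EB^{(j)}-nh$, which is nonnegative by Kraft's inequality. The *average redundancy* is $\rho_n=\Delta_I/n$.

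Let $M$ be the smallest power of $r$ with $2Mh>\log n$. The *phase* of $n$ is
$$\theta_n=\frac{Mh}{\log n}\in\Big(\frac12,\frac r2\Big].$$
It is a periodic function of $\log\log n$ with period $\log r$.

The worst case redundancy in [5] is
$$R_{n,k}=\max_{x^n}\Big[\frac{B^{(I)}}n-H_k(x^n\mid C(x^n))\Big].$$
Here $H_k$ is the least rate on $x^n$ of an arithmetic coder with $k$ states in addition to the letter context. The theorem of [5] states that $R_{n,k}\le C/\log n$, with $C$ depending on $r$, $|A|$ and $k$.

For a source with $k$ states, $nH_k\le-\log P(x^n)$ and $H(X_1,\dots,X_n)\le nh+\log k$. So that theorem gives $\rho_n=O(1/\log n)$.

We write $O^*$ for a bound up to a factor $(\log n)^C$.

**Lemma 6** For a finite-state source and $\ell=r^j\asymp\log n$,
$$n\rho_n=\Delta_j+\mathbb EK_{j+1}+O^*\big(1+F(2r\ell)+2^{-c\ell}F(r\ell)\big), \tag{7}$$
$$0\le\Delta_j\le n(h_\ell-h)+O^*\big(1+D(2\ell)\big). \tag{8}$$

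**Proof** By Lemma 3(b), choose $J>j$ with $r^J\asymp\log n$ such that all words of length at least $r^J$ have probability at most $n^{-5}$. Then $J<I$.

By Lemma 3(a), with probability $1-O(n^{-2})$ the following holds at every level $i$ with $J<i\le I$: the blocks of $U^{(i)}$ are distinct and differ from the initial context. On this event $K_i=e_i=0$ at these levels, so $B^{(I)}=B^{(J)}$ by (4). The complementary event contributes $o(1)$ to the expected lengths.

Now sum (4) over the levels $j+1,\dots,J$. By Lemma 4(c) and the monotonicity of $F$, the errors fit in the error term of (7). The terms $\mathbb EK_i$ with $i\ge j+2$ also fit there, by Lemma 4(b) and $r^i\ge2r\ell$. This proves (7).

Empirical conditional probabilities minimize the logarithmic loss, and removing the first pair changes $H(U^{(j)})$ by $O(\log n)$. Hence
$$H(U^{(j)})\le-\sum_{t\ge2}\log P(U_t\mid U_{t-1})+O(\log n).$$
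The expectation of the right side is at most $nh_\ell+O(\log n)$. Now (3) and Lemma 4(a) give (8). □

For lower bounds on $\Delta_j$, we regard the code with top level $j$ as a predictor of the blocks $U_1,\dots,U_N$ of $U^{(j)}$. Given $U_1,\dots,U_{t-1}$, let $Q_t(v)$ be the product of the probabilities that it would use for position $t$ and its descendants if $U_t=v$. The decoder recovers $v$ from these symbols and knows where they end. Therefore
$$\sum_vQ_t(v)\le1,\qquad B^{(j)}\ge-\sum_{t=1}^N\log Q_t(U_t). \tag{9}$$
Also $H(U_1,\dots,U_N)\ge N\ell h\ge nh-\ell h$, where $\ell=r^j$.

**Lemma 7** For a Markov source and $\ell=r^j\asymp\log n$, we have $\Delta_j\ge cG(2\ell)-\ell h$.

**Proof** For a probability vector $(p_v)$ and a nonnegative vector $(q_v)$ of sum at most 1, the inequality $\ln x\le x-1$ gives
$$\sum_v p_v\ln\frac{p_v}{q_v}\ge2-2\sum_v\sqrt{p_vq_v}\ge\sum_v(\sqrt{p_v}-\sqrt{q_v})^2 .$$
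The blocks form a first order Markov chain, because $\ell$ exceeds the order of the source. By (9) and the chain rule,
$$\Delta_j+\ell h\ge\sum_{u,v}\sum_{t=2}^N\mathbb E\Big[\mathbf 1\{U_{t-1}=u\}\big(\sqrt{Q_t(v)}-\sqrt{P(v\mid u)}\big)^2\Big]. \tag{10}$$

We show that a pair which happens to occur early is overestimated by the code. Fix $w=uv$ and put
$$p=P(v\mid u),\qquad \tau=\Big\lfloor\min\Big\{N,\frac1{100\kappa P(w)}\Big\}\Big\rfloor .$$
By Lemma 3(a) and (b), $p\to0$ and $\tau\to\infty$ uniformly in $w$.

Let $\tau/2\le t\le\tau$ and $q=\lfloor(t-2)/3\rfloor\ge t/4$. Let $Y$ count the $i\le q$ with $U_{3i-2}U_{3i-1}=w$. Let $T$ count the occurrences of $u$ among $U_1,\dots,U_{t-3}$.

By (6), $P\{Y\ge1\}\ge qP(w)/4$. By Lemma 3(a), $\mathbb E[YT]\le qP(w)(2+\kappa tP(u))$. Hence
$$P\{Y\ge1,\ T>1/(9p)\}\le9p\,\mathbb E[YT]\le qP(w)\big(18p+9\kappa tP(w)\big)\le qP(w)/8 .$$
So the event $\{Y\ge1,\ T\le1/(9p)\}$ has probability at least $tP(w)/32$. A gap of $\ell$ letters separates it from $U_{t-1}$. Its intersection with $\{U_{t-1}=u\}$ therefore has probability at least $tP(w)P(u)/64$.

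On this intersection, the context $u$ has been used at most $T+2\le1/(8p)$ times before position $t$, and $v$ has occurred in it. By (1), $Q_t(v)\ge4p$, so the square in (10) is at least $p$. The pair $(u,v)$ thus contributes at least
$$\sum_{\tau/2\le t\le\tau}\frac{tP(w)^2}{64}\ge c(\tau P(w))^2\ge c\min\{1,\mu(w)^2\}.$$
Sum over $w$. □

**Theorem 1** Fix a finite-state source as in Definition 2, and fix $\varepsilon>0$.

(i) If $\frac12+\varepsilon\le\theta_n\le1-\varepsilon$, then $\rho_n=\dfrac{h}{\theta_n\log n}+o(1/\log n)$.

(ii) If $1+\varepsilon\le\theta_n\le\frac r2-\varepsilon$, then $\rho_n=o(1/\log n)$.

(iii) If $r=2$, then $\rho_n\ge c/\log n$ for all large $n$.

For a Markov source, the terms $o(1/\log n)$ in (i) and (ii) are $O(n^{-\delta})$.

**Proof** Apply Lemma 6 with $\ell=r^j=M/r$. In cases (i) and (ii),
$$2\ell h\le(1-2\varepsilon/r)\log n,\qquad 2Mh\ge(1+2\varepsilon)\log n .$$
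By (5),
$$-O(n^{1-\delta})\le n\rho_n-\mathbb EK_{j+1}\le n(h_\ell-h)+O(n^{1-\delta}).$$

For a Markov source $h_\ell=h$. In general $h_\ell-h$ is nonincreasing, and it is summable because $H(X_1,\dots,X_n)-nh\le\log|Z|$. Thus $h_\ell-h=o(1/\ell)$.

In case (i), Lemma 4(a) and (5) give $\mathbb EK_{j+1}=n/M+O(n^{1-\delta})$. In case (ii), Lemma 4(b) and (5) give $\mathbb EK_{j+1}=O(n^{1-\delta})$. This proves (i) and (ii).

For (iii), suppose that $\rho_n\log n\to0$ along a subsequence. We may assume that $\theta_n$ converges. By (i), its limit is $1/2$ or $1$. In both cases there is $\ell=2^j$ with $\ell h/\log n\to1/2$. Put $N=N_j$.

By (5) and (7), $\Delta_j+\mathbb EK_{j+1}=o(N)$, and both terms are nonnegative. Lemma 4(b) gives $F(2\ell)=o(N)$, and then Lemma 4(c) gives $\mathbb Ee_j=o(N)$. By Lemma 4(a) and (5), the expected number of free positions is also $o(N)$. So, in expectation, all but $o(N)$ positions of $U^{(j)}$ are encoded escapes.

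Let $V_t$ be the set of $v$ that would cause an encoded escape at position $t$. Since $d\le\nu$ in (1), we have $Q_t(V_t)\le1/2$. Put $Q_t'=\frac32Q_t$ on $V_t$ and $Q'_t=\frac14Q_t$ elsewhere. Then $Q'_t$ has total mass at most 1, so
$$\mathbb E\sum_t-\log Q'_t(U_t)\ge nh-\ell h .$$
By (9),
$$\Delta_j\ge\mathbb E\sum_t\log\frac{Q'_t(U_t)}{Q_t(U_t)}-\ell h=\big(\log\tfrac32-o(1)\big)N .$$
This contradicts $\Delta_j=o(N)$. □

**Corollary** For all fixed $r\ge2$ and $k\ge1$, we have $R_{n,k}\ge c/\log n$ for all large $n$. Hence the bound of [5] has the right order.

**Proof** Choose memoryless sources with entropies $(3/4)^q\log|A|$ for $0\le q\le q_0$, where $(4/3)^{q_0}\ge r$. The products of these entropies with the integer powers of $r$ have consecutive ratios at most $4/3$. So for every large $n$, one of these finitely many sources has $\theta_n\in[0.6,0.8]$.

For a memoryless source, $nH_k\le-\log P(x^n)$ implies $R_{n,k}\ge\rho_n$. Apply Theorem 1(i). □

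**Theorem 2** For every Markov source as in Definition 2 and every $r\ge2$, as $n\to\infty$ through all integers,
$$\rho_n=n^{\gamma(\theta_n)-1+o(1)},$$
where
$$\gamma(\theta)=\max\Big\{\min_{0\le\sigma\le1}\Big(\sigma+\frac{2\theta}r\psi(\sigma)\Big),\ \min_{1\le\sigma\le2}\big(\sigma+\theta\psi(\sigma)\big)\Big\}.$$
On $[1/2,r/2]$ the function $\gamma$ is continuous and takes values in $(0,1]$. It is less than 1 exactly when $1<\theta<r/2$.

**Proof** We have $\gamma(\theta)=\max\{\varphi_{0,1}(2\theta/r),\varphi_{1,2}(\theta)\}$, which is continuous. The convex function $\sigma+y\psi(\sigma)$ has value 1 and derivative $1-y$ at $\sigma=1$. Therefore $\varphi_{0,1}(y)<1$ exactly when $y<1$, and $\varphi_{1,2}(y)<1$ exactly when $y>1$. For $y\le1$ it also follows that
$$\varphi_{0,2}(y)=\varphi_{0,1}(y)\ge y, \tag{11}$$
where the inequality uses $\psi(\sigma)\ge1-\sigma$. This proves the assertions about $\gamma$.

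It suffices to prove the formula along subsequences on which $\theta_n\to\theta$. Put $\ell=M/r$. Lemmas 4(b), 5 and 6 give
$$n\rho_n\le O^*\big(1+D(2\ell)+F(M)\big)=n^{\gamma(\theta)+o(1)} .$$
In the other direction, (7) and Lemmas 4(b) and 7 give
$$n\rho_n\ge cG(2\ell)+cF(M)-O^*\big(1+F(2M)+2^{-c\ell}F(M)\big). \tag{12}$$
By Lemma 5 and (11), the two positive terms add up to $n^{\gamma(\theta)+o(1)}$.

Suppose first that $\theta>1/2$. We claim that $\varphi_{1,2}(2\theta)<\varphi_{1,2}(\theta)$. For $\theta\le1$, the right side is 1 and the left side is smaller. For $\theta>1$, the minimum defining the right side is attained at some $\sigma>1$. There $\psi(\sigma)<0$, so doubling $\theta$ lowers the value. This proves the claim. Every error term in (12) is therefore smaller than $n^{\gamma(\theta)}$ by a power of $n$, and the formula follows.

If $\theta=1/2$, then $\gamma(\theta)=1$. Apply (7) and Lemma 7 with $\ell=M$ instead. By (5), Lemma 5 and (11),
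$$n\rho_n\ge cG(2M)-O(n^{1-\delta})=n^{1-o(1)} .\qquad\square$$

For the uniform memoryless source, $\psi(\sigma)=1-\sigma$ and
$$\gamma(\theta)=\max\{2\theta/r,\ \min(1,2-\theta)\}.$$
The minimum is $4/(r+2)$, attained at $\theta=2r/(r+2)$. Every point of $[1/2,r/2]$ is a limit point of the phases. Hence, for this source,
$$\liminf_{n\to\infty}\frac{\log\rho_n}{\log n}=-\frac{r-2}{r+2},\qquad\limsup_{n\to\infty}\frac{\log\rho_n}{\log n}=0 .$$
Since $\psi(\sigma)\ge1-\sigma$ always holds, no Markov source of Definition 2 has a smaller lower limit.

The polynomial decay depends on the contexts. Suppose that the counters (1) are used with a single context at each level. On the event in the proof of Lemma 6, all blocks above level $J$ are then passed down, and each block but the first of its level costs one bit. Thus $B^{(I)}\ge B^{(J)}+N_{J+1}-1$ on that event. The average redundancy is then at least $c/\log n$, for every $r$ and all large $n$.

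## 6. Redundancy of a modified CDMPM code

The loss in Theorem 1(i) comes from the escape probability in (1). We keep the transform and encode each non-free position at a level $i\ge1$ as follows.

**Step 1** Encode whether the position is new or old. Use two counters common to all contexts of the level. Both start at 1, and the counter of the observed outcome is then increased by 1.

**Step 2** If the position is old, encode its block $v$ with probability $\nu_v/\nu$.

**Definition 4** The *two-grid code* applies this encoder with $r=2$ twice. It first encodes $x^n$ over $A$. It then encodes $x^n$ as $\lfloor n/3\rfloor$ letters of $A^3$, writing the remaining letters with $O(1)$ bits. Both depths satisfy the condition of Section 1. The output is the shorter codeword, preceded by one bit that names the choice.

**Theorem 3** The two-grid code has the following properties as $n\to\infty$ through all integers.

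(i) Its worst case redundancy against $H_k$ is $O(1/\log n)$ for each fixed $k$.

(ii) Its average redundancy is $o(1/\log n)$ for each finite-state source of Definition 2.

(iii) Its average redundancy is $O(n^{-\delta})$ for each Markov source of Definition 2, with $\delta>0$ depending on the source.

**Proof** Primes denote quantities for the modified encoder. In the notation of Lemma 1, its cost at a level $i\ge1$ is
$$b'(S)=\log\Big[(K+1)\binom Ke\Big]+\sum_u\Big[\log\frac{(n_u-1)!}{\prod_v(n_{uv}-1)!}-L_u\Big].$$
Here $L_u$ is the sum of $\log\nu$ over the encoded escapes in context $u$. Put $d_\nu=d$ for $\nu\ge n_u$. Summation by parts gives
$$L_u=\sum_{\nu\ge1}(d_{\nu+1}-d_\nu)\log\nu=\sum_{\nu\ge2}(d-d_\nu)\log\frac\nu{\nu-1}.$$

(i) The first term of $b'$ is at most $2K$, and $\nu_v/\nu\ge\nu_v/(\nu+d)$. So $b'(S)\le b(S)+2K$.

A level with $|A|^{2r^{i+1}}\le\sqrt n$ has $O(\sqrt n)$ positions, because the level above it has at most $\sqrt n$ new positions. The other levels together have at most $\sum_i n/r^i=O(n/\log n)$ positions. Hence $B'^{(I)}\le B^{(I)}+O(n/\log n)$, and (i) follows from the theorem of [5].

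(ii) and (iii) We first check Lemma 1 for $b'$. Part (a) holds because $L_u\ge0$ and $K-e\le f$. Part (b) is replaced by
$$0\le b'(S)\le C(1+e)\log n,\qquad b'(S)=0\ \text{ if }K=0 .$$
For part (c), inserting a pair changes $K$ and $e$ by at most 1, and changes each $d-d_\nu$ in the affected context by at most 2. So $b'$ changes by $O(\log n)$.

The proof of Lemma 2 now gives (3) for $B'$. In place of (4) it gives
$$|B'^{(j)}-B'^{(j-1)}|\le Cr^{4j}(1+e_j)\log n,$$
and the left side is zero when $K_j=0$. Therefore the proof of Lemma 6 applies without the term $\mathbb EK_{j+1}$. With $\ell=M/2$ we obtain
$$n\rho'_n\le n(h_\ell-h)+O^*\big(1+D(2\ell)+F(2M)+2^{-c\ell}n\big).$$
By (5), it follows that $\rho'_n\le h_\ell-h+O(n^{-\delta})$, unless
$$2^{i+1}h/\log n\in[0.9,\,1.1]\quad\text{for some }i. \tag{13}$$

The source of triples is again a finite-state source. Its entropy rate is $3h$, and it is Markov if the original source is. So the corresponding bound holds for the second encoding, unless
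$$3\cdot2^{i'+1}h/\log\lfloor n/3\rfloor\in[0.9,\,1.1]\quad\text{for some }i'. \tag{14}$$

No number $3\cdot2^q$ with $q\in\mathbb Z$ lies in $(3/4,3/2)$. Hence (13) and (14) cannot both hold for large $n$. The expected length of the shorter codeword is at most the smaller of the two expected lengths. Finally, for either encoding, $h_\ell-h=o(1/\log n)$ as in the proof of Theorem 1, and $h_\ell=h$ for a Markov source. □
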